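\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restated}{Theorem}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Sp}{\mathsf{S}_p}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title{A Spectral Criterion for Out-of-Distribution Identification\\ at the Parametric Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a single test, applied to a batch of $m$ points, can detect every distribution shift whose Wasserstein size is much larger than $m^{-1/2}$. We answer this for every in-distribution law $P$ on $\R^d$ and every order $1<p\le 2$, with no regularity assumption on $P$ or on the shift. For $p=2$, such a test exists if and only if the eigenvalues of the Laplacian of $P$ satisfy $\sum_k\lambda_k^{-2}<\infty$. For $p<2$ the same criterion holds after optimizing a weight. The square root of this series determines the squared detection threshold, with constants that do not depend on $d$. We also find the exact limit of the minimax power at separation $\delta m^{-1/2}$, assuming for $p=2$ that the data stay in the compact support of $P$.
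\end{abstract}

\section{Introduction}

A deployed model should raise an alarm when its inputs stop following the distribution it was built for. This task is known as Out-of-Distribution (OOD) detection, and it cannot be solved unless the shift is separated from the in-distribution (ID) law in some way \citep{zhang,fang}. \citet{caron} proposed to measure the separation in Wasserstein distance, and described three regimes for a batch of size $m$. Power should tend to one for shifts much larger than $m^{-1/2}$, be trivial for much smaller shifts, and have a nontrivial limit in between. Their consistency proof uses tightness of $m^{1/2}W_p(Q,\hat Q_m)$, where $\hat Q_m$ is the empirical measure. Tightness already fails for the uniform law on a square \citep{akt}. This leaves open for which ID laws the three regimes can be achieved by any test.

There is a growing literature on Wasserstein testing. \citet{hallin} study the plug-in goodness-of-fit test, and \citet{doba} give $W_1$ testers on cubes. The closest minimax results are those of \citet{deng} and \citet{lee}. The former obtain $W_1$ bounds for an individual null, up to logarithmic factors and under a doubling condition. The latter treat $W_p$ in the worst case over nulls, up to logarithms on compact metric spaces and up to constants on cubes with $d\ne4p$. They also show that a logarithm is unavoidable for $W_1$ in dimension four. Neither kind of result decides whether a given null admits the rate $m^{-1/2}$, since logarithms can determine the answer. In total variation, sharp results for individual discrete nulls are due to \citet{valiant}. Finally, \citet{feng}, following \citet{ledoux}, find the null law of the quadratic matching cost on the flat torus. In dimensions two and three its variance involves the series $\sum_k\lambda_k^{-2}$.

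In this work we show that convergence of this series is necessary and sufficient for identifiability, for an arbitrary ID law and against arbitrary alternatives. We then prove a minimax version of each of the three regimes. To our knowledge, both the characterization and the limiting power are new.

\section{Problem Framework}

Let the ID law $P$ be a Borel probability measure on $\R^d$ that is not a point mass. We treat $P$ as known, as it is when the null is a fitted generative model. At test time we observe i.i.d.\ points $X_1,\dots,X_m$ from a law $Q$ on a closed set $\X\supseteq\supp P$, for example $\X=\R^d$. Nothing else is assumed about $Q$. In particular, it may be singular with respect to $P$. Shifts are measured by
\[
W_p(P,Q)=\inf_{\pi\in\Gamma(P,Q)}\Big(\int \dd(x,y)^p\,d\pi\Big)^{1/p},\qquad \dd(x,y)=\min\{|x-y|,1\},
\]
where $\Gamma(P,Q)$ is the set of couplings. If $\X$ is bounded, this is the usual distance once $\X$ is rescaled to diameter one. If $\X$ is unbounded, some truncation is needed, because an undetectably small mass can be sent arbitrarily far away.

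Fix a level $\alpha\in(0,1)$. Tests $\phi$ may be randomized, and we write $Qf=\int f\,dQ$.

\begin{problem}[OOD Identifiability]
Call $P$ \emph{identifiable} if there are tests $\phi_m$ with $P^{\otimes m}\phi_m\le\alpha$ such that $Q_m^{\otimes m}\phi_m\to1$ whenever $m^{1/2}W_p(P,Q_m)\to\infty$. Which laws $P$ are identifiable?
\end{problem}

The quantitative version of the problem concerns the minimax power
\[
\varrho_m(\delta)=\sup_{\phi:\,P^{\otimes m}\phi\le\alpha}\ \inf\big\{Q^{\otimes m}\phi:\ m^{1/2}W_p(P,Q)\ge\delta\big\},
\]
where an empty infimum equals one.

\begin{remark}[Range of $p$]
We assume $1<p\le2$ from now on. If $p>2$ and $\X=\R^d$, no law is identifiable. To see this, take $\epsilon=m^{-(2+p)/4}$ and $Q_m=(1-\epsilon)P+\epsilon\delta_x$, where the unit ball around $x$ has $P$-mass at most $\epsilon/2$. Then $W_p^p(P,Q_m)\ge\epsilon/2\gg m^{-p/2}$, while $m\epsilon\to0$.
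\end{remark}

\section{A Spectral OOD Test}

Put $q=p/(p-1)$ and $s=p/(2-p)\in(1,\infty]$, so that $1/s+2/q=1$. Norms $\|\cdot\|_r$, variances and covariances of functions on $\R^d$ refer to $P$. Let $\mathcal C$ be the space of bounded smooth functions with bounded derivatives of every order. A \emph{weight} is a function $w\ge0$ with $\|w\|_s\le1$. Define
\[
\mathcal E_w(f)=\int w|\nabla f|^2\,dP,\qquad
\lambda_k(w)=\inf_{F}\ \max_{f\in F\setminus\{0\}}\frac{\mathcal E_w(f)}{\Var f},
\]
where $F$ ranges over the $k$-dimensional subspaces of $\mathcal C$ on which $\Var$ is positive definite. If there are none, $\lambda_k(w)=\infty$. The \emph{spectral index} of $P$ is
\[
\Sp(P)=\inf_{w}\Big(\sum_{k\ge1}\lambda_k(w)^{-2}\Big)^{1/2},\qquad\text{with }1/0=\infty .
\]
For $p=2$ the infimum is attained at $w=1$. If moreover $P$ has a smooth density $e^{-U}$ and $-\Delta+\nabla U\cdot\nabla$ has discrete spectrum, the $\lambda_k(1)$ are its nonzero eigenvalues.

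When the series converges, the inverse of the weighted Laplacian has a square-integrable kernel $G$. Our test uses $G$ to build a finite partition of $\R^d$, and replaces each observation $x$ by a density $\nu_x$ that depends only on its cell. It rejects if any of three averages is large. The first is the cost of transporting $X_i$ to $\nu_{X_i}$. The other two are the U-statistics of a centred version of $\langle\nu_{X_i},G\nu_{X_j}\rangle$ and of its square. Lemmas~\ref{lem:smooth} and~\ref{lem:tests} give the partition and the critical values.

\subsection{OOD Identifiability and Minimax Power}

Our main result is the following dichotomy.

\begin{theorem}[Uniform Consistency]\label{thm:iff}
The law $P$ is identifiable if and only if $\Sp(P)<\infty$. If $\Sp(P)=\infty$, there is a sequence $\Delta_m\to\infty$ with $\varrho_m(\Delta_m)\to\alpha$.
\end{theorem}

All proofs are in the appendix. The criterion depends neither on $\alpha$ nor on $\X$. When it holds, the type-II error has a Gaussian tail in the separation at every sample size.

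\begin{theorem}[Non-Asymptotic Lower Bound]\label{thm:finite}
There is $c_p>0$, depending only on $p$, such that for all $m$,
\[
\varrho_m(\delta)\ge1-\exp\Big\{-\frac{c_p\,\delta^2}{1+\Sp(P)}\Big\}
\qquad\text{whenever}\quad c_p\,\delta^2\ge\big(1+\Sp(P)\big)\log\frac e\alpha .
\]
\end{theorem}

The dependence on the index cannot be improved.

\begin{theorem}[Worst Case Upper Bound]\label{thm:worst}
There is an absolute constant $C$ such that for every $\delta>0$,
\[
\limsup_{m\to\infty}\varrho_m(\delta)\le\alpha+\frac{C\,\delta^2}{(p-1)\,\Sp(P)} .
\]
\end{theorem}

It remains to describe the power between these bounds. For $u\in L^2(P)$ let
\[
\|u\|_-=\sup\{\Cov(u,f):\ f\in\mathcal C,\ \|\nabla f\|_q\le1\}.
\]
Let $L_0^2$ be the space of centred functions in $L^2(P)$. In the Gaussian shift experiment we observe $Y(u)=\langle\theta,u\rangle+\xi(u)$ for $u\in L^2_0$, where $\theta\in L^2_0$ and $\xi$ is white noise. Write $\varrho_\infty(\delta)$ for the level-$\alpha$ minimax power for testing $\theta=0$ against $\|\theta\|_-\ge\delta$. When $p=2$ and the index is finite, this is the problem
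\[
Y_k\sim\mathcal N(\theta_k,1)\text{ independently},\qquad H_0:\theta=0\quad\text{vs}\quad H_1:\sum_k\theta_k^2/\lambda_k(1)\ge\delta^2 .
\]

\begin{theorem}[Intermediate Case Exact Limit]\label{thm:limit}
Let $\Sp(P)<\infty$. If $p=2$, assume also that $\X=\supp P$ and that this set is compact. Then for every $\delta>0$,
\[
\lim_{m\to\infty}\varrho_m(\delta)=\varrho_\infty(\delta)\in(\alpha,1).
\]
\end{theorem}

For $p=2$, the whole limiting power curve is therefore a function of the spectrum. The extra assumption in this case excludes shifts that move a mass of order $1/m$ by a distance of order one. Such shifts contribute at the scale $m^{-1/2}$ when $p=2$, and are negligible when $p<2$.

\subsection{Interpreting the Criterion}

\emph{Q1: Why a Sum of Squares?}

\smallskip\noindent
For a small bounded perturbation $Q=(1+u)P$, the distance $W_2^2(P,Q)$ is close to $\sum_k u_k^2/\lambda_k$, where the $u_k$ are the coordinates of $u$ in the eigenbasis. Plugging in empirical coordinates creates a bias $m^{-1}\sum_k\lambda_k^{-1}$. A test can subtract this bias, and is left with noise of order $m^{-1}(\sum_k\lambda_k^{-2})^{1/2}$. This calculation is classical in Gaussian sequence models \citep{ingster}. It explains how a law can be identifiable although its plug-in statistic diverges under the null.

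\medskip\noindent\emph{Q2: Why Is Linearization Not Enough?}

\smallskip\noindent
Some undetectable alternatives are far from bounded perturbations. An example is the empirical measure of many more than $m^2$ points drawn from $P$, whose linearized distance from $P$ can be infinite. We must smooth such laws at a transport cost of order $m^{-1/2}$, knowing nothing about $P$ except that a series converges. The key step (Lemma~\ref{lem:balls}) converts the spectral condition into a dimension-free lower bound on the mass of small balls. In particular, every identifiable law satisfies
\begin{equation}\label{eq:four}
\lim_{r\to0}P(B(x,r))/r^4=\infty\qquad\text{for $P$-almost every }x .
\end{equation}

\section{Examples}

\subsection{Generative Models}

If $P$ is the image of a latent law $P_Z$ under an $L$-Lipschitz generator $\Phi$, then $\Sp(P)\le L^2\,\Sp(P_Z)$. Indeed, a latent weight $w$ gives the weight $w'(x)=\E[w(Z)\mid\Phi(Z)=x]$. Composing test functions with mollifications of $\Phi$ shows that $\lambda_k(w)\le L^2\lambda_k(w')$. So identifiability passes from the latent law to the data, even against shifts that leave the range of the generator.

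The uniform law on $[0,1]^k$ is identifiable exactly when $k\le3$. Sufficiency follows from $\lambda_j(1)\asymp j^{2/k}$, and necessity from \eqref{eq:four}.

For $\mathcal N(0,I_k)$ the answer depends on $p$. When $p=2$, the eigenvalues are the integers $n\ge1$, with multiplicities $\binom{n+k-1}{k-1}$. The law is then identifiable only for $k=1$. The two-dimensional Gaussian latent law used by \citet{caron} fails by a logarithm, since $\sum_n(n+1)/n^2=\infty$.

When $p<2$, the Gaussian is identifiable exactly when $k\le3$. Necessity is again \eqref{eq:four}. For sufficiency take $w\propto(1+|z|^2)^4$. Divide $[-n^{1/5},n^{1/5}]^k$ into $n^k$ equal cubes, and its complement into $3^k-1$ boxes. The Gaussian restricted to a small cube has Poincar\'e constant $O(n^{-8/5})$. On an outer box the constant is at most one, and $w\gtrsim n^{8/5}$. Hence $\Var f\lesssim n^{-8/5}\mathcal E_w(f)$ if $f$ has mean zero on every piece. This gives $\lambda_j(w)\gtrsim j^{8/(5k)}$, and $16/(5k)>1$ for $k\le3$.

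\subsection{Separated Classes}

If $P$ is a mixture of two classes with disjoint compact supports, then $\lambda_1(w)=0$ for every weight, so $P$ is not identifiable. The criterion also measures how much connection between classes is needed. Let $P$ have density proportional to $|x|^a$ on $[-1,1]$, with $a\ge0$. Then $P$ is identifiable if and only if $a(p-1)<1$.

If $a(p-1)<1$, take $w\propto|x|^{-a(2-p)}$. Cauchy--Schwarz gives $|f(x)-Pf|^2\le C\mathcal E_w(f)$ on $[-1,1]$, and Bessel's inequality gives $\sum_k\lambda_k(w)^{-1}\le C$. Otherwise, let $f$ rise from $0$ to $1$ on $[\epsilon^2,\epsilon]$ with $f'\propto x^{-a(p-1)}$, and smooth it. As $\epsilon\to0$ we have $\|f'\|_q\to0$ and $\Var f\to1/4$, so $\lambda_1(w)=0$ for every weight.

\section{Conclusion}

For $1<p\le2$, one series decides whether Wasserstein shifts can be detected at the rate $m^{-1/2}$, and it also sets the detection threshold. Our tests use exact knowledge of $P$, and we make no claim about their computational cost. For $p=1$ we obtain only a sufficient condition, through $W_1\le W_p$. A necessary and sufficient condition at that endpoint remains open.

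\appendix

\section{Proofs of Theorems}

We first construct the test, and then prove the theorems in order. Two transport estimates are deferred to Appendix~\ref{app:dist}. Constants $C$ are absolute, and constants $C_p$ depend only on $p$.

\subsection{The Green Operator and the Test}

Suppose that $\lambda_1(w)>0$. Then $f\mapsto f-Pf$ extends to a bounded operator $J$ from the Hilbert completion of $(\mathcal C,\mathcal E_w)$, taken modulo null vectors, into $L^2(P)$. The \emph{Green operator} $G=JJ^*$ satisfies $G1=0$ and
\begin{equation}\label{eq:var}
\langle u,Gu\rangle=\sup_{f\in\mathcal C}\{2\Cov(u,f)-\mathcal E_w(f)\}.
\end{equation}
By the min--max principle, $\|G\|_\HS^2=\sum_k\lambda_k(w)^{-2}$, where both sides may be infinite. H\"older's inequality gives $\mathcal E_w(f)\le\|\nabla f\|_q^2$. Therefore
\begin{equation}\label{eq:dom}
\Cov(u,f)^2\le\langle u,Gu\rangle\,\mathcal E_w(f),\qquad \|u\|_-\le\|G^{1/2}u\|_2 .
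\end{equation}

For the rest of this subsection, fix a weight with $\|G\|_\HS<\infty$. Then $G$ has a symmetric kernel $G(x,y)$ in $L^2(P\otimes P)$. Put $H=(1+\|G\|_\HS^2)^{1/2}$. Balls are closed and Euclidean. For $x\in\supp P$ let
\[
V(x,r)=P(B(x,r)),\qquad A(x,\epsilon)=\sup_{0<r<\epsilon}\frac{r^2}{\sqrt{V(x,r)}},\qquad A(x,0)=0 .
\]
Define $\kappa$ by $1/\kappa=1/s+1/2=2/p-1/2$. When $\kappa<1$, $\|\cdot\|_\kappa$ denotes the usual quasi-norm.

\begin{lemma}[Mass of Small Balls]\label{lem:balls}
We have $\|A(\cdot,1)\|_\kappa\le C_pH$. Moreover, $A(x,\epsilon)\to0$ as $\epsilon\to0$ for $P$-almost every $x$.
\end{lemma}

\begin{proof}
We work with doubling balls, as is customary in harmonic analysis for general measures \citep{tolsa}. Fix $D\ge3^{10}$. For $x\in\supp P$ and $j\ge0$, write $r_j=3^{-j}$, $V_j=V(x,r_j)$ and $a_j=r_j^2/\sqrt{V_j}$. Call $j\ge1$ \emph{good} if $V_{j-1}\le DV_{j+1}$. Let $\mathcal Mf(x)$ be the supremum of the $P$-averages of $|f|$ over $B(x,r_j)$ for good $j$, and zero if no index is good.

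Tripling one of these balls multiplies its mass by at most $D$. Selecting disjoint balls in decreasing order of radius therefore gives $P(\mathcal Mf>t)\le D\|f\|_1/t$. By interpolation with the trivial $L^\infty$ bound, $\mathcal M$ is bounded on $L^2(P)$ and on $L^s(P)$. The bounds depend only on $D$ and $p$.

For $b\ge0$ put $\eta_b(x)=\big(\int G(x,y)^2\,1_{\{|G(x,y)|>b\}}\,dP(y)\big)^{1/2}$. Let $j$ be good, and put $B=B(x,r_j)$. Take a smooth $f$ with values in $[0,1]$, supported in $B$, equal to one on $B(x,r_{j+1})$, and with $|\nabla f|\le2/r_j$. Then
\[
\Cov(1_B,f)\ge\frac{(1-V_j)V_j}{D},\qquad
\mathcal E_w(f)\le\frac{4V_j\,\mathcal Mw(x)}{r_j^2},\qquad
\langle1_B,G1_B\rangle\le V_j^{3/2}\mathcal M\eta_b(x)+bV_j^2 .
\]
If $V_j\le1/2$, insert these bounds in \eqref{eq:dom}. If $V_j>1/2$, then $a_j\le2r_j^2$. In both cases,
\[
a_j\le Z_j:=2r_j^2+16D^2\,\mathcal Mw(x)\big(\mathcal M\eta_b(x)+b\sqrt{V_j}\big)\qquad\text{for good }j .
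\]
Note that $Z_j$ is nonincreasing in $j$.

Now let $j\ge0$ be arbitrary. We always have $a_j\le9a_{j+1}$. If $j+1$ is not good, then $a_{j+2}\ge3^{-4}\sqrt D\,a_j\ge3a_j$. Passing to the first good index among $j+1,j+3,\dots$ gives
\begin{equation}\label{eq:descent}
a_j\le9Z_j,\qquad\text{provided that one of }j+1,j+3,\dots\text{ is good.}
\end{equation}

We apply \eqref{eq:descent} twice. First take $D=3^{2d+10}$. If the proviso fails, then $V_{j+2k}\le D^{-k}$ for all $k$, so $\liminf_{r\to0}V(x,r)/r^d=0$. By the Besicovitch differentiation theorem, this happens only on a $P$-null set. Hence $\sup_ja_j<\infty$ almost everywhere.

Next take $D=3^{10}$. If the proviso fails, then $a_{j+2k}\ge3^ka_j\to\infty$, which we have just excluded. So \eqref{eq:descent} holds almost everywhere for all $j$, with a constant that does not depend on $d$. For $r_{j+1}<r\le r_j$ we have $r^2/\sqrt{V(x,r)}\le9a_{j+1}$. Taking $b=0$ gives $A(\cdot,1)\le C(1+\mathcal Mw\,\mathcal M\eta_0)$. The first claim follows from H\"older's inequality and $\|\eta_0\|_2=\|G\|_\HS$.

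The second claim is clear at atoms. Elsewhere $V_j\to0$, so $\limsup_ja_j\le C\,\mathcal Mw\,\mathcal M\eta_b$. The $L^\kappa$ quasi-norm of the right side is at most $C_p\|\eta_b\|_2$, which tends to zero as $b\to\infty$.
\end{proof}

A \emph{smoothing} is a Borel map $x\mapsto\nu_x$ on $\R^d$ with finitely many values, each a bounded probability density with respect to $P$. We associate with it
\[
h(x)=\int\dd(x,y)^p\nu_x(y)\,dP(y)\in[0,1],\qquad \psi(x)=G^{1/2}\nu_x,\qquad (Tz)(x)=\langle\psi(x),z\rangle .
\]
Thus $T$ is an operator on $L^2(P)$, with $T^*T=P(\psi\otimes\psi)$. We write $\|T\|_{(4)}=\|T^*T\|_\HS^{1/2}$ for the Schatten $4$-norm.

\begin{lemma}[Smoothing]\label{lem:smooth}
(a) For every $m$ there is a smoothing with
\[
(Ph)^{2/p}\le C_pH/m,\qquad\sup_x\|\psi(x)\|_2^2\le Hm,\qquad\|T\|_{(4)}^2\le4H .
\]
(b) There is a sequence of smoothings such that, as $m\to\infty$,
\[
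(Ph)^{2/p}=o(1/m),\qquad\sup_x\|\psi(x)\|_2^2=o(m),\qquad\|T-G^{1/2}\|_{(4)}\to0 .
\]
If $\supp P$ is compact, this sequence also has $h\to0$ uniformly on $\supp P$.
\end{lemma}

\begin{proof}
Fix $1\le M\le N$. Let $g$ be a finite Borel version of $H^{-2}(1+\int G(\cdot,y)^2dP(y))$, so that $Pg=1$. Call a Borel set $E$ \emph{$M$-heavy} if
\[
P(E)>0\qquad\text{and}\qquad\int_Eg\,dP\le M^2P(E)^2 .
\]
The whole space is $M$-heavy. Every $M$-heavy set is $N$-heavy and has mass at least $(HM)^{-2}$. If $E$ is $N$-heavy, Cauchy--Schwarz gives
\begin{equation}\label{eq:heavy}
\langle1_E,G1_E\rangle\le P(E)\Big(H^2\int_Eg\,dP\Big)^{1/2}\le HN\,P(E)^2 .
\end{equation}

\emph{Step 1: heavy sets are close.} Put $\bar\dd(x,E)=\sup_{y\in E}\dd(x,y)$, and let $R(x)$ be its infimum over $M$-heavy sets $E$. The function $R$ is $1$-Lipschitz and at most one. If $R(x)>0$, the set $B(x,R(x)/2)\cap\{g\le g(x)\}$ is not $M$-heavy. Its mass is therefore at most $g(x)/M^2$.

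If $R(x)>0$ and $|x-y|\le R(x)/3$, then $R(y)>0$ and $|x-y|\le\frac12\min\{R(x),R(y)\}$. The last condition is symmetric in $x$ and $y$. Splitting such pairs according to which of $g(x),g(y)$ is larger gives
\[
\int_{\{R>0\}}V(x,R(x)/3)\,dP(x)\le2M^{-2}Pg=2M^{-2}.
\]
Also $R(x)^2\le9A(x,R(x))\sqrt{V(x,R(x)/3)}$. By H\"older's inequality,
\begin{equation}\label{eq:R}
M\|R\|_p^2\le9\sqrt2\,\|A(\cdot,R(\cdot))\|_\kappa\le C_pH .
\end{equation}
A ball of positive mass is $M$-heavy for all large $M$. Hence $R\downarrow0$ on $\supp P$ as $M\to\infty$, uniformly if the support is compact. Lemma~\ref{lem:balls} and dominated convergence then show that $M\|R\|_p^2\to0$.

\emph{Step 2: the partition.} Choose $M$-heavy sets $E_1,E_2,\dots$ successively. Each is disjoint from its predecessors, and has $\dd$-diameter within $1/M$ of the infimum among all such choices. The process stops after $n\le H^2M^2$ steps. Every $M$-heavy set $E$ meets some $E_i$, and the first one it meets has $\diam E_i\le\diam E+1/M$. Since $\diam E\le2\bar\dd(x,E)$, we get
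\[
\ell(x):=\min_i\bar\dd(x,E_i)\le3R(x)+1/M .
\]
Let $C_i$ be the set of $x$ for which $i$ is the first minimizer. For $x\in C_i$ define
\[
\nu_x=\begin{cases}1_{C_i}/P(C_i)&\text{if $C_i$ is $N$-heavy},\\ 1_{E_i}/P(E_i)&\text{otherwise.}\end{cases}
\]
Two points of one cell satisfy $\dd(x,y)\le\ell(x)+\ell(y)$. Together with \eqref{eq:heavy}, this gives
\begin{equation}\label{eq:h}
(Ph)^{1/p}\le2\|\ell\|_p,\qquad\sup_{\supp P}h^{1/p}\le2\sup_{\supp P}\ell,\qquad\sup_x\|\psi(x)\|_2^2\le HN .
\end{equation}

\emph{Step 3: the operator $T$.} Let $I$ index the cells that are not $N$-heavy, and put $c_i=P(C_i)$ and $e_i=P(E_i)$. For $i\in I$ we have $N^2c_i^2\le\int_{C_i}g\,dP$. Hence
\[
\sum_{i\in I}c_i^2\le N^{-2},\qquad\sum_{i\in I}c_i\le\sqrt n/N\le HM/N .
\]
Let $\Pi_0$ be the orthogonal projection onto the span of the indicators of the $N$-heavy cells. Then $T=\Pi_0G^{1/2}+T'$, where $T'z$ is the restriction of $Tz$ to $\bigcup_{i\in I}C_i$.

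Let $G_{ij}$ be the average of the kernel over $E_i\times E_j$. The sets $E_j$ are disjoint and $M$-heavy, so Jensen's inequality gives
\[
\sum_je_jG_{ij}^2\le\frac{H^2}{e_i}\int_{E_i}g\,dP\le H^2M^2e_i .
\]
Using $2c_ic_j\le c_i^2e_j/e_i+c_j^2e_i/e_j$ and the symmetry of $G_{ij}$, we obtain
\begin{equation}\label{eq:T}
\|T'\|_{(4)}^4=\sum_{i,j\in I}c_ic_jG_{ij}^2\le\sum_{i\in I}\frac{c_i^2}{e_i}\sum_je_jG_{ij}^2\le\frac{H^2M^2}{N^2}.
\end{equation}

\emph{Step 4: the parameters.} For (a), take $M=N=m$ and use \eqref{eq:R}--\eqref{eq:T} with $\|G^{1/2}\|_{(4)}^2\le H$.

For (b), recall that $M\|\ell\|_p^2\to0$ as $M\to\infty$. We may therefore let $M/m\to0$ so slowly that $M\to\infty$ and $m\|\ell\|_p^2\to0$. Take $N=\sqrt{Mm}$. By \eqref{eq:h} and \eqref{eq:T}, it only remains to show that $\|\Pi_0G^{1/2}-G^{1/2}\|_{(4)}\to0$. If $f$ is bounded and Lipschitz, then $|\Pi_0f-f|\le C_fh^{1/p}$ on the $N$-heavy cells. The other cells have total mass at most $HM/N\to0$. Thus $\Pi_0$ tends strongly to the identity. Approximating $G^{1/2}$ in Schatten $4$-norm by operators of finite rank finishes the proof.
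\end{proof}

\begin{lemma}[Critical Values]\label{lem:tests}
Let $m\ge2$ and $a\in(0,1)$. In each case below there is a level-$a$ test that, for every $\beta\in(0,1)$, has power at least $1-\beta$ against the stated laws $Q$.
\begin{enumerate}
\item[(i)] Given $h$ with $0\le h\le\bar h$ on $\X$: all $Q$ with $Qh>\max\{2Ph/a,\ 4\bar h/(\beta m)\}$.
\item[(ii)] Given $L>0$ and a Hilbert-valued $\Psi$ with $P\Psi=0$, $\sup_x\|\Psi(x)\|^2\le mL$ and $\|P(\Psi\otimes\Psi)\|_\HS\le L$: all $Q$ with $m\|Q\Psi\|^2\ge C(a,\beta)L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Reject when $\sum_ih(X_i)>mPh/a$. Markov's inequality gives the level. The sum has mean $mQh$ and variance at most $m\bar h\,Qh$, so Chebyshev's inequality gives the power.

(ii) Rescale so that $L=1$. Let $U_1$ and $U_2$ be the averages over $i\ne j$ of $\langle\Psi(X_i),\Psi(X_j)\rangle$ and of its square. Put $z=m\|Q\Psi\|^2$, $\Sigma=Q(\Psi\otimes\Psi)$ and $v=\|\Sigma\|_\HS$. A U-statistic with symmetric kernel $K$ has variance at most
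\[
\frac4m\,\E\big(\E[K(X_1,X_2)\mid X_1]\big)^2+\frac4{m^2}\,\E K(X_1,X_2)^2 .
\]
The kernel of $U_2$ lies in $[0,m^2]$ and has mean $v^2$. Its conditional mean $\langle\Psi(X_1),\Sigma\Psi(X_1)\rangle$ lies in $[0,mv]$. Hence, under $Q$,
\[
\E(mU_1)=z,\quad\Var(mU_1)\le4zv+4v^2,\qquad\E U_2=v^2,\quad\Var U_2\le4v^3+4v^2 .
\]
Reject if $U_2>2/a$ or $mU_1>\sqrt{8/a}$. Under $P$ we have $z=0$ and $v\le1$, so the level is at most $a$.

If $v^2\ge4/a$, the type-II error is at most $16(v^{-1}+v^{-2})$. So it is at most $\beta$ once $v\ge v_0(a,\beta)$. If $v<v_0$ and $z\ge2\sqrt{8/a}$, the error is at most $16(zv_0+v_0^2)/z^2$. This is at most $\beta$ once $z\ge C(a,\beta)$.
\end{proof}

\subsection{The Four Theorems}

\begin{restated}[Restatement of Theorem~\ref{thm:iff}]
$P$ is identifiable if and only if $\Sp(P)<\infty$. Otherwise $\varrho_m(\Delta_m)\to\alpha$ for some $\Delta_m\to\infty$.
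\end{restated}

\begin{proof}
Suppose that $\Sp(P)<\infty$, and choose a weight with $H\le2(1+\Sp(P))$. Take the smoothing of Lemma~\ref{lem:smooth}(a), and put $\Psi=\psi-P\psi$. Then Lemma~\ref{lem:tests}(ii) applies with $L=4H$. By Lemma~\ref{lem:three} with $\bar Q=P$,
\[
W_p(P,Q)\le4\big\{(Qh)^{1/p}+(Ph)^{1/p}+\|Q\Psi\|_2\big\}.
\]
Run both tests of Lemma~\ref{lem:tests} at level $\alpha/2$, with $\bar h=1$, and reject if either does. If $Q$ satisfies neither condition of that lemma, the square of the right side is at most a constant times $H/m$. Here we use $m^{-2/p}\le1/m$ and $H\ge1$. Thus, for every $\beta$, this one test has power at least $1-\beta$ whenever
\begin{equation}\label{eq:basic}
mW_p^2(P,Q)\ge C(p,\alpha,\beta)\,H .
\end{equation}
So $P$ is identifiable.

If $\Sp(P)=\infty$, then Theorem~\ref{thm:worst}, proved independently below, gives $\varrho_m(\delta)\to\alpha$ for each $\delta$. A diagonal argument yields $\Delta_m$. For any level-$\alpha$ tests, we can then choose $Q_m$ with $m^{1/2}W_p(P,Q_m)\ge\Delta_m$ and power at most $\alpha+o(1)$.
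\end{proof}

\begin{restated}[Restatement of Theorem~\ref{thm:finite}]
If $t=c_p\delta^2/(1+\Sp(P))\ge\log(e/\alpha)$, then $\varrho_m(\delta)\ge1-e^{-t}$ for every $m$.
\end{restated}

\begin{proof}
We may assume $\delta^2\le m$, since otherwise there are no alternatives. Keep $H$ as above. Let $C_0\ge2$ be a constant for which \eqref{eq:basic} suffices with both errors equal to $1/4$, and put $c_p=1/(64C_0)$. Take $k=\lfloor\delta^2/(2C_0H)\rfloor$, so that $8t\le k\le m/4$.

Form $k$ disjoint blocks of size $\lfloor m/k\rfloor\ge m/(2k)$. Under any alternative, \eqref{eq:basic} holds for each block. Reject if at least half of the block tests reject. By Hoeffding's inequality, both errors are at most $e^{-k/8}\le e^{-t}\le\alpha$.
\end{proof}

\begin{restated}[Restatement of Theorem~\ref{thm:worst}]
$\limsup_m\varrho_m(\delta)\le\alpha+C\delta^2/\big((p-1)\Sp(P)\big)$.
\end{restated}

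\begin{proof}
Fix $0<c<\Sp(P)$. We remove the weight by a change-of-density argument in the style of \citet{maurey}. We then apply the second moment method \citep{ingster}.

\emph{Step 1: duality.} A \emph{family} is a finite list $(u_i,f_i)$, with $f_i\in\mathcal C$ and $u_i$ bounded and centred, such that $\|\sum_iu_i\otimes u_i\|_\HS\le1$. For every weight,
\begin{equation}\label{eq:dual}
\Big(\sum_k\lambda_k(w)^{-2}\Big)^{1/2}=\sup_{\text{families}}\ \sum_i\{2\Cov(u_i,f_i)-\mathcal E_w(f_i)\}.
\end{equation}
If $\lambda_1(w)>0$, this follows from \eqref{eq:var}, the self-duality of the Hilbert--Schmidt norm, and the density of bounded functions. If $\lambda_1(w)=0$, families of length one make the right side infinite.

The weights form a convex, weak-$*$ compact subset of $L^s(P)$. For each family, the sum in \eqref{eq:dual} is a continuous affine function on this set. At each weight, one of these functions exceeds $c$. By compactness and the minimax theorem, a finite convex combination of them exceeds $c$ at every weight. This combination again comes from a family: multiply each list by the square root of its coefficient, and concatenate.

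For this family put $a=\sum_i\Cov(u_i,f_i)$ and $b=\|\sum_i|\nabla f_i|^2\|_{q/2}$. Minimizing over weights gives $2a-b\ge c$. Hence $a>0$ and $a^2\ge bc$. After multiplying the $f_i$ by $\sqrt c/a$, we may assume that $a=\sqrt c$ and $b\le1$.

\emph{Step 2: a prior.} Let $\sigma_i$ be independent random signs, and put $U=\sum_i\sigma_iu_i$ and $F=\sum_i\sigma_if_i$. The variable $Z=\Cov(U,F)$ is a polynomial of degree at most two in $\sigma$, with mean $\sqrt c$. Hypercontractivity \citep{bonami}, in its scalar and vector forms, gives
\[
\E Z^4\le81(\E Z^2)^2,\qquad\E\|\nabla F\|_q^2\le\Big(\int\E|\nabla F|^q\,dP\Big)^{2/q}\le(q-1)b\le q-1 .
\]
By the Paley--Zygmund inequality, $Z^2\ge c/4$ with probability at least $1/144$. By Markov's inequality, $\|\nabla F\|_q^2>288(q-1)$ with probability at most $1/288$. Put $\gamma^2=c(p-1)/1152$. Then the event $\Omega=\{\|U\|_-\ge\gamma\}$ has probability at least $1/288$. It is invariant under $\sigma\mapsto-\sigma$.

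Put $t=2\delta/\gamma$ and $Q_\sigma=(1+tm^{-1/2}U)P$. The set $\Omega$ is finite. By Lemma~\ref{lem:lin}(b), for large $m$ every $Q_\sigma$ with $\sigma\in\Omega$ is a probability measure with $m^{1/2}W_p(P,Q_\sigma)\ge\delta$.

\emph{Step 3: second moment.} Let $\chi^2$ be the chi-squared divergence of $\E[Q_\sigma^{\otimes m}\mid\Omega]$ from $P^{\otimes m}$. Let $U'$ be an independent copy of $U$. By $1+x\le e^x$ and the symmetry of $\Omega$,
\[
\chi^2\le\E\big[\cosh(t^2\langle U,U'\rangle)-1\mid\Omega\times\Omega\big]\le288^2\big(\E e^{t^2\langle U,U'\rangle}-1\big).
\]
Replacing each vector of signs in turn by a standard Gaussian vector can only increase the last expectation. The eigenvalues $\mu_i$ of the Gram matrix of the $u_i$ satisfy $\sum_i\mu_i^2\le1$. So for $t^4\le1/2$, that expectation is at most
\[
\prod_i(1-t^4\mu_i^2)^{-1/2}\le(1-t^4)^{-1/2}\le1+t^4 .
\]
Every level-$\alpha$ test thus has average power at most $\alpha+\sqrt{\chi^2}\le\alpha+288\,t^2$. This bound is trivial if $t^4>1/2$. Let $c\uparrow\Sp(P)$.
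\end{proof}

\begin{restated}[Restatement of Theorem~\ref{thm:limit}]
Let $\Sp(P)<\infty$, and if $p=2$ let $\X=\supp P$ be compact. Then $\varrho_m(\delta)\to\varrho_\infty(\delta)\in(\alpha,1)$ for every $\delta>0$.
\end{restated}

\begin{proof}
Fix a weight with $\|G\|_\HS<\infty$. By \eqref{eq:dom}, $\|\cdot\|_-$ is continuous on $L^2(P)$. Let $\mathcal A$ be a finite Borel partition of $\R^d$ into sets of positive mass. Write $\Pi$ for conditional expectation given $\mathcal A$, and put $\Pi^\perp=\mathrm{Id}-\Pi$ and $G_{\mathcal A}=\Pi^\perp G\Pi^\perp$. Along a suitable sequence of partitions $\Pi\to\mathrm{Id}$ strongly, so $\|G_{\mathcal A}\|_\HS$ can be made arbitrarily small. For a law $Q$ put
\[
\bar Q=\sum_{E\in\mathcal A}Q(E)\,P(\cdot\mid E),\qquad\theta_Q=m^{1/2}\big(d\bar Q/dP-1\big)\in\Pi L^2_0 .
\]

\emph{Step 1: shifts inside cells are detectable.} Fix $\tau\in(0,1)$. We claim that there is a partition with the following property for all large $m$. Some level-$\tau$ test has power at least $1-\tau$ against every $Q$ such that
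\begin{equation}\label{eq:inside}
P/2\le\bar Q\le2P\qquad\text{and}\qquad m^{1/2}W_p(Q,\bar Q)\ge\tau .
\end{equation}
Take $L=\tau^2/(64\,C(\tau/2,\tau))$, with the constant of Lemma~\ref{lem:tests}(ii). Choose $\mathcal A$ with $\|G_{\mathcal A}\|_\HS\le L/2$. Use the smoothings of Lemma~\ref{lem:smooth}(b), and put $\Psi=\psi-\Pi\psi$. Then $P\Psi=0$, $Q\Psi=Q\psi-\bar Q\psi$ and $\sup_x\|\Psi(x)\|_2^2=o(m)$. Moreover,
\[
\|P(\Psi\otimes\Psi)\|_\HS=\|\Pi^\perp T\|_{(4)}^2\longrightarrow\|G_{\mathcal A}\|_\HS .
\]
So for large $m$, the test of Lemma~\ref{lem:tests}(ii) at level $\tau/2$ has power at least $1-\tau$ when $m^{1/2}\|Q\Psi\|_2\ge\tau/8$.

Add the test of Lemma~\ref{lem:tests}(i) at level $\tau/2$. Its threshold for $Qh$ is $o(m^{-p/2})$. For $p<2$ this holds with $\bar h=1$, and for $p=2$ it holds because $\bar h=\sup_\X h\to0$. Suppose that $Q$ is below both thresholds and that $P/2\le\bar Q\le2P$. Then $\bar Qh\le2Ph$, and Lemma~\ref{lem:three} gives $m^{1/2}W_p(Q,\bar Q)\le\tau/2+o(1)$, uniformly in $Q$. This proves the claim.

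\emph{Step 2: lower limit.} Let $\tau<\delta$, and keep this partition. Take a level-$\alpha$ Gaussian test with power at least $\varrho_\infty(\delta-\tau)-\tau$ on $\{\|\theta\|_-\ge\delta-\tau\}$. Integrate out the coordinates orthogonal to $\Pi L_0^2$. Convolve the result with a narrow Gaussian, which changes its power by at most $\tau$, uniformly on $\Pi L^2_0$. Finally, increase it continuously to one outside a large ball. We obtain a continuous test $\varphi$ on $\Pi L^2_0$ of size at most $\alpha+2\tau$. Its power is at least $\varrho_\infty(\delta-\tau)-2\tau$ at every $\theta\in\Pi L_0^2$ with $\|\theta\|_-\ge\delta-\tau$.

Let $\phi_m$ be the maximum of $\varphi(\theta_{\hat Q_m})$ and the test of Step 1, multiplied by $\alpha/(\alpha+4\tau)$. By the multinomial central limit theorem, it has level $\alpha$ for large $m$. Consider any $Q_m$ with $m^{1/2}W_p(P,Q_m)\ge\delta$. Every subsequence has a further subsequence of one of three types.
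\begin{itemize}
\item $\|\theta_{Q_m}\|_2\to\infty$. The quantity $\E\|\theta_{\hat Q_m}-\theta_{Q_m}\|_2^2$ is bounded, so $\varphi(\theta_{\hat Q_m})\to1$ in probability.
\item $\theta_{Q_m}$ converges and $m^{1/2}W_p(Q_m,\bar Q_m)\ge\tau$. Then \eqref{eq:inside} holds eventually.
\item $\theta_{Q_m}\to\theta$ and $m^{1/2}W_p(P,\bar Q_m)\ge\delta-\tau$. Then $d\bar Q_m/dP\to1$ uniformly, so $\|\theta\|_-\ge\delta-\tau$ by Lemma~\ref{lem:lin}(a). Also $\theta_{\hat Q_m}$ converges in law to $\mathcal N(\theta,\mathrm{Id})$ on $\Pi L_0^2$.
\end{itemize}
In each case the lower limit of the power is at least $\frac{\alpha}{\alpha+4\tau}(\varrho_\infty(\delta-\tau)-2\tau)$. Letting $\tau\to0$ gives $\liminf_m\varrho_m(\delta)\ge\varrho_\infty(\delta-)$.

\emph{Step 3: upper limit.} Choose a countable set $\Theta$ of bounded centred functions with $\|\theta\|_->\delta$ that is dense in $\{\theta\in L_0^2:\|\theta\|_-\ge\delta\}$. By Lemma~\ref{lem:lin}(b), for each $\theta\in\Theta$ the law $(1+m^{-1/2}\theta)P$ is eventually an alternative. Its log-likelihood ratio is
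\[
m^{-1/2}\sum_i\theta(X_i)-\tfrac12\|\theta\|_2^2+o_P(1).
\]
So the experiments indexed by $\Theta\cup\{0\}$ converge to the Gaussian shift experiment, which is dominated.

Take nearly optimal tests along a subsequence that attains $\limsup_m\varrho_m(\delta)$. Pass to a further subsequence on which their powers converge at every point of $\Theta\cup\{0\}$. When experiments converge to a dominated limit, a pointwise limit of power functions is the power function of a test in the limit experiment \citep[Theorem 15.1]{vdv}. Gaussian power functions are continuous on $L_0^2$. Hence $\limsup_m\varrho_m(\delta)\le\varrho_\infty(\delta)$.

\emph{Step 4: left continuity.} We use two tests in the Gaussian experiment. The \emph{head test} is the chi-squared test on $\Pi L_0^2$. The \emph{tail test} rejects for large values of $\sum_k\mu_k(Y(v_k)^2-1)$, where $(\mu_k,v_k)$ are the eigenpairs of $G_{\mathcal A}$ with $\mu_k>0$. This statistic has mean $z=\langle\theta,G_{\mathcal A}\theta\rangle\ge\|\Pi^\perp\theta\|_-^2$. Its variance is at most $2\|G_{\mathcal A}\|_\HS^2+4z\|G_{\mathcal A}\|_\HS$.

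Given $\tau$, Chebyshev's inequality lets us choose $\mathcal A$ so that the level-$\tau$ tail test has power at least $1-\tau$ when $\|\Pi^\perp\theta\|_-\ge\delta/4$. The level-$\tau$ head test has this power when $\|\Pi\theta\|_2\ge K$, for some $K$. Let $t\in(0,1]$, and suppose that $\|\theta\|_-\ge(1-t/4)\delta$ and that $\theta$ meets neither condition. Then $\theta'=\theta+t\Pi\theta$ satisfies
\[
\|\theta'\|_-\ge(1+t)\|\theta\|_--t\delta/4\ge\delta,\qquad\|\theta'-\theta\|_2\le tK .
\]
The powers of any test at $\theta$ and at $\theta'$ differ by at most $tK$. Combining the head and tail tests with a nearly optimal test for separation $\delta$ gives
\[
\varrho_\infty\big((1-t/4)\delta\big)\ge\frac{\alpha}{\alpha+2\tau}\min\{1-\tau,\ \varrho_\infty(\delta)-tK\}.
\]
Let $t\to0$ and then $\tau\to0$. Thus $\varrho_\infty(\delta-)=\varrho_\infty(\delta)$, which proves convergence.

\emph{Step 5: the limit is nontrivial.} The Gaussian alternative is nonempty and its laws are equivalent to the null law, so $\varrho_\infty(\delta)<1$ by the Neyman--Pearson lemma. For the other inequality, calibrate the head and tail tests to size exactly $\alpha$, and average them. Both are unbiased, because noncentral chi-squared laws increase stochastically with the noncentrality. For a suitable partition, the tail test has power at least $(1+\alpha)/2$ when $\|\Pi^\perp\theta\|_-\ge\delta/2$. Every other alternative has $\|\Pi\theta\|_2\ge\delta/(2\sqrt H)$, where the power of the head test exceeds $\alpha$ by a fixed amount. So $\varrho_\infty(\delta)>\alpha$.
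\end{proof}

\section{Additional Information on Distances}\label{app:dist}

\subsection{Link between the Wasserstein Distance and the Dual Norm}

The following is a form of the standard linearization of optimal transport; compare \citet{peyre}. We include a proof because $P$ is arbitrary.

\begin{lemma}\label{lem:lin}
(a) If $u_0,u_1\ge c>0$ are probability densities in $L^2(P)$, then $W_p(u_0P,u_1P)\le c^{-1/q}\|u_1-u_0\|_-$.

(b) If $u$ is bounded and centred, then $\liminf_{t\downarrow0}t^{-1}W_p(P,(1+tu)P)\ge\|u\|_-$.
\end{lemma}

\begin{proof}
(a) Assume that the right side is finite. By the Hahn--Banach theorem there is a vector field $v$ with $\|v\|_p\le\|u_1-u_0\|_-$ and
\[
\int f\,(u_1-u_0)\,dP=\int\nabla f\cdot v\,dP\qquad\text{for all }f\in\mathcal C .
\]
Put $u_t=(1-t)u_0+tu_1$. The curve $u_tP$ solves the continuity equation with velocity $v/u_t$, and $\int|v/u_t|^pu_t\,dP\le c^{1-p}\|v\|_p^p$. We use the superposition principle \citep[Theorem 8.2.1]{ags}. It states that a narrowly continuous solution with $p$-integrable velocity is the family of time marginals of a random integral curve of that velocity. The endpoints of this curve give the required coupling.

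(b) Let $f\in\mathcal C$ with $\|\nabla f\|_q\le1$. Taylor's formula gives $|f(y)-f(x)|\le|\nabla f(x)|\,\dd(x,y)+C_f\,\dd(x,y)^p$. Write $W=W_p(P,(1+tu)P)$. Integrating against an optimal coupling gives $t\Cov(u,f)\le W(1+C_fW^{p-1})$. Since $W\to0$ and $p>1$, the claim follows.
\end{proof}

\subsection{Transport through a Smoothing}

\begin{lemma}\label{lem:three}
Let $\bar Q\ge P/2$ be a law with bounded density with respect to $P$. For every smoothing and every law $Q$,
\[
W_p(Q,\bar Q)\le4\big\{(Qh)^{1/p}+(\bar Qh)^{1/p}+\|Q\psi-\bar Q\psi\|_2\big\}.
\]
\end{lemma}

\begin{proof}
By convexity of $W_p^p$, we have $W_p(Q,\frac12(Q+\bar Q))\le2^{-1/p}W_p(Q,\bar Q)$. Since $1-2^{-1/p}>1/4$, the triangle inequality gives
\[
W_p(Q,\bar Q)\le4W_p\big(\tfrac12(Q+\bar Q),\bar Q\big).
\]
For a law $\mu$, let $\mu'$ be the law with $P$-density $\int\nu_x\,d\mu(x)$. Then $W_p^p(\mu,\mu')\le\mu h$. Now pass through the four laws
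\[
\tfrac12(Q+\bar Q),\qquad\tfrac12(Q'+\bar Q),\qquad\tfrac12(\bar Q'+\bar Q),\qquad\bar Q .
\]
The first and last steps have length at most $(Qh)^{1/p}$ and $(\bar Qh)^{1/p}$. The two middle laws dominate $P/4$. By Lemma~\ref{lem:lin}(a) and \eqref{eq:dom}, their distance is at most $\frac12\,4^{1/q}\|Q\psi-\bar Q\psi\|_2$. Since $q\ge2$, this completes the proof.
\end{proof}

\end{document}
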